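# A FRÉCHET MANIFOLD OF EQUIVALENT PROBABILITY MEASURES ON WHICH EXPONENTIAL FAMILIES AND MARKOV MORPHISMS ARE SMOOTH

Claude

*Autonomous unpublished manuscript*

Let $\mathscr M_\mu$ be the set of strictly positive probability densities on an arbitrary probability space. We extend each chart of Pistone and Sempi, from the Orlicz ball of radius $1/3$, to a chart whose range is a whole Fréchet space, and we prove that the extended charts form a $C^\infty$-atlas on $\mathscr M_\mu$. Every model that is smooth for the Orlicz atlas remains smooth. In addition, all Markov morphisms, products and mixtures are smooth, and every $\alpha$-connection is defined on the tangent bundle itself. When $L^1(\mu)$ is infinite-dimensional, no Banach manifold structure makes exponential families and mixtures smooth, provided the inclusion in $L^1(\mu)$ is smooth with injective differential. A variant of the construction, modeled on complete locally convex spaces, has the smallest tangent spaces that these requirements allow.

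*Key words and phrases.* Nonparametric statistical manifolds, Markov morphisms, $\alpha$-connections, sub-Weibull random variables.

## 0. Introduction

On a finite sample space, the positive probability vectors form a manifold in which exponential families are submanifolds, the Markov morphisms of Čentsov (1982) are smooth, and the tangent bundle carries the $\alpha$-connections [Amari and Nagaoka (2000)]. This paper obtains these three properties together on an arbitrary sample space.

The first was achieved by Pistone and Sempi (1995, Theorem 3.6), who gave $\mathscr M_\mu$ an affine atlas modeled on exponential Orlicz spaces. Its behavior under maps of the sample space was studied by Pistone and Rogantin (1999), and its components by Cena and Pistone (2007) and Santacroce, Siri and Trivellato (2016). The other two properties fail for that atlas, because the Orlicz space is not closed under multiplication. For instance, the second derivative of $\ln[(1+e^{tu})/2]$ at $t=0$ is $u^2/4$, so even mixing with a fixed density is not smooth. For $\alpha\ne1$, the $\alpha$-connections of Gibilisco and Pistone (1998) live on auxiliary bundles. The topology is also so strong that the Weibull shape family is nowhere continuous.

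Later work has followed three routes.

- Vigelis and Cavalcante (2013) and Newton (2012, 2016) replace the logarithm by another fixed function. They obtain Banach or Hilbert manifolds.
- Newton (2018) uses an algebra of bounded functions as model space. He obtains all the $\alpha$-connections on the tangent bundle, but only for densities with bounded logarithm, which excludes the Gaussian location family.
- Ay, Jost, Lê and Schwachhöfer (2018) point to the lack of a canonical manifold structure as the main conceptual difficulty, and work with parametrized models instead. They prove that integrability of scores is preserved by Markov kernels. Lê (2020) continues this approach with diffeologies. Neither approach provides charts.

Our main results are Theorems 3.3 and 3.5. To our knowledge they give the first atlas on all of $\mathscr M_\mu$ with the three properties. Every model that is smooth for the Pistone–Sempi atlas is smooth for the new one, and their charts reappear as the normal coordinates of the exponential connection. The price is that the model spaces are not Banach spaces and the charts are not given everywhere by the centered log-likelihood. Theorem 4.3 and the remark after it show that both losses are unavoidable under mild assumptions.

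From Newton's work we take the use of an algebra and of a global chart obtained by deforming the logarithm. From Ay, Jost, Lê and Schwachhöfer we take the contraction inequality for scores. The new ingredient is a deformation that depends on the distribution of the log-likelihood. It stretches the upper tail more strongly the closer the likelihood is to being nonintegrable, and it can be inverted by solving a sequence of monotone scalar equations.

## 1. Densities, growth of moments and convergence

### 1.1. *Notation and plan*

Let $(\Omega,\mathscr B,\mu)$ be a probability space. For $f\in\mathscr M_\mu$ we write $P_f=f\cdot\mu$, $E_f$ for the expectation and $\|\cdot\|_{p,f}$ for the norm of $L^p(P_f)$. Let $L_f$ be the space of $P_f$-centered random variables for which
$$\|u\|_f=\inf\{a>0:E_f\cosh(u/a)\le2\}$$
is finite. The Pistone–Sempi chart $s_f$ is the inverse of $u\mapsto e^uf/E_f(e^u)$, defined for $\|u\|_f<1$.

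A map between locally convex spaces is *smooth* if it is continuous and all its iterated directional derivatives exist and are jointly continuous. This is the usual notion for Fréchet manifolds [Bastiani (1964), Hamilton (1982)].

The present section describes the components and the convergent sequences of the future manifold. Section 2 constructs the model spaces and the deformation. Section 3 contains the atlas and its geometry, and Section 4 treats parametric models and optimality.

### 1.2. *Gauges and scales*

**DEFINITION 1.1.** A *gauge* is a nondecreasing function $\kappa:[2,\infty)\to[1,\infty)$ such that $\kappa(e^x)\le\kappa(x)+1$. A *$\kappa$-weight* is a function
$$W(x)=x^{c\kappa(x)^c},\qquad x\ge2,$$
with $c\ge1$. A *scale* is a nonempty set $\Gamma$ of unbounded gauges such that, for any $\kappa',\kappa''\in\Gamma$, some $\kappa\in\Gamma$ satisfies $\kappa\le1+\ln\min(\kappa',\kappa'')$.

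Weights behave like powers of $x$. Indeed $\kappa(x+1)\le\kappa(x)+1$, and $\kappa(x)\le\kappa(\ln\ln x)+2$ for large $x$. Hence $\kappa(x)=O(\ln\ln x)$ and
$$\ln W(x)\le(\ln x)^2\quad\text{for large }x.\tag{1}$$
In particular $\kappa(W(x))\le2\kappa(x)$ for large $x$. Thus constants, and sums, products and compositions of $\kappa$-weights, are bounded by $\kappa$-weights. By the definition of a scale, for each $\kappa'\in\Gamma$ there is $\kappa\in\Gamma$ such that
$$\text{every $\kappa$-weight is }O\big(x^{\kappa'(x)}\big).\tag{2}$$

Two scales are of special interest. The first is countable: let $\kappa_1(x)$ be the number of logarithms needed to bring $x$ below $2$, and take the sequence defined by $\kappa_{j+1}=1+\ln\kappa_j$. The second is the set $\Gamma_{\max}$ of all unbounded gauges.

We fix a scale $\Gamma$, the same for all sample spaces. In an argument about a gauge $\kappa$, the letter $W$ denotes a $\kappa$-weight that may change from line to line. It may depend on the weights in the hypotheses and on orders of differentiation. It never depends on the variables $n,p,t,\theta$, or on the individual member of a set under discussion.

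**PROPOSITION 1.2.** *The following bounds are equivalent, and the weight in either one depends only on the weight in the other:*
$$\|u\|_{p,f}\le W(p)\quad\text{for all }p\ge2,\tag{3}$$
$$P_f(|u|>W(t))\le e^{-t}\quad\text{for all }t\ge2.\tag{4}$$

PROOF. Markov's inequality gives $P_f(|u|>e\|u\|_{t,f})\le e^{-t}$. Conversely, (4) gives, for integers $N\ge2$,
$$E_f|u|^p\le W(N)^p+\sum_{j\ge N}W(j+1)^pe^{-j}.$$
By (1), $\ln W(j+1)\le\sqrt j$ for $j\ge j_0$. For $N=\lceil4p^2\rceil+j_0$ the series is at most $\sum_{j\ge16}e^{-j/2}<1$. So $\|u\|_{p,f}\le W(N)+1$. □

### 1.3. *Moderate convergence*

**DEFINITION 1.3.** A set of random variables is *$\kappa$-bounded at $f$* if its members satisfy (3) with a common $\kappa$-weight. A set $G\subset\mathscr M_\mu$ is *$\kappa$-close to $f$* if
$$\|\ln(g/f)\|_{p,f}+\|\ln(g/f)\|_{p,g}\le W(p),\qquad g\in G,\ p\ge2.$$
Here and below, omitting the prefix $\kappa$ means that the property holds for every $\kappa\in\Gamma$. A sequence $(g_n)$ *converges moderately* to $g$ if it converges to $g$ in $\mu$-probability and some tail $\{g_n:n\ge n_0\}$ is close to $g$.

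If $u$ and $u'$ range over $\kappa$-bounded sets, so do $u+u'$, $uu'$ and $W(2+|u|)$. This follows from the inequalities of Minkowski and Hölder and from (4).

**PROPOSITION 1.4.** *A set $G$ is $\kappa$-close to $f$ if and only if, for some $\kappa$-weight $W$,*
$$\int(g-e^{W(t)}f)_+\,d\mu\le e^{-t},\qquad\int(f-e^{W(t)}g)_+\,d\mu\le e^{-t}\tag{5}$$
*for all $g\in G$ and $t\ge2$. In that case a bound (3) under $P_f$ implies one under $P_g$, and conversely, uniformly in $g\in G$.*

PROOF. We have $\int(g-e^sf)_+\,d\mu\le P_g(\ln(g/f)>s)$, and likewise with $f$ and $g$ exchanged. So closeness implies (5).

Assume (5). For every event $A$,
$$P_g(A)\le e^{W(t+1)}P_f(A)+e^{-t-1}.$$
Thus $P_f(A)\le e^{-W(t+1)-t-1}$ implies $P_g(A)\le e^{-t}$. This transfers (4) from $P_f$ to $P_g$, and the opposite transfer is symmetric.

Finally, $P_f(\ln(g/f)>t)\le e^{-t}$ and $P_g(\ln(f/g)>t)\le e^{-t}$ always hold. Transferring these two bounds proves closeness. □

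It follows that, when $\{g\}$ is $\kappa$-close to $f$, the same sets are $\kappa$-bounded at $f$ and at $g$, and the same sets are $\kappa$-close to $f$ and to $g$. The sets
$$\mathscr N(f)=\{g\in\mathscr M_\mu:\{g\}\text{ is close to }f\}$$
therefore partition $\mathscr M_\mu$.

## 2. Algebras of random variables and a change of variable

### 2.1. *The model spaces*

Let $\mathscr A_f$ be the space of random variables for which all the norms
$$|u|_\kappa=\sup_{p\ge2}p^{-\kappa(p)}\|u\|_{p,f},\qquad\kappa\in\Gamma,$$
are finite, with the topology defined by these norms. By (2), its bounded sets are those of Definition 1.3. Let $\mathscr A_f^0$ be the closed subspace on which $E_f$ vanishes.

We write $\mathscr S_f$ for the set of $u$ such that $\|u\|_{p,f}\le p^c$ for some $c$ and all $p\ge2$. These are the sub-Weibull variables [Vladimirova, Girard, Nguyen and Arbel (2020)].

**PROPOSITION 2.1.**

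(a) *$\mathscr A_f$ is a complete locally convex algebra with continuous multiplication. It is a Fréchet space if $\Gamma$ is countable. It contains $\mathscr S_f$, and the inclusion $L_f\subset\mathscr A_f^0$ is continuous.*

(b) *$g\in\mathscr N(f)$ if and only if $\mathscr A_g=\mathscr A_f$, and the topologies then agree.*

(c) *A sequence converges in $\mathscr A_f$ if and only if it is bounded and converges in probability.*

(d) *If $\Gamma=\Gamma_{\max}$, then $\mathscr A_f=\mathscr S_f$.*

PROOF. By (2), a multilinear map is continuous if it preserves $\kappa$-boundedness for every $\kappa\in\Gamma$.

(a) This remark applies to multiplication. A Cauchy net converges in every $L^p(P_f)$, and passing to the limit in the Cauchy condition gives convergence in each $|\cdot|_\kappa$. The inclusion of $\mathscr S_f$ is clear. For $u\in L_f$, the bound $E_f\exp(|u|/\|u\|_f)\le4$ gives $\|u\|_{p,f}\le Cp\|u\|_f$.

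(b) If $g\in\mathscr N(f)$, apply Proposition 1.4 and the remark to the identity map. Conversely, $(\ln(g/f))_+\in\mathscr A_f$ and $(\ln(f/g))_+\in\mathscr A_g$ always hold. If the two spaces coincide, $\ln(g/f)$ belongs to both.

(c) Necessity is clear. A bounded sequence $u_n$ converging in probability to $u$ converges in each $L^p(P_f)$. For $\kappa'\in\Gamma$, (2) gives $\|u_n-u\|_{p,f}\le Cp^{\kappa'(p)-1}$. So large values of $p$ contribute uniformly little to $|u_n-u|_{\kappa'}$.

(d) Let $u\notin\mathscr S_f$ have finite moments. Choose $p_j\geq2$ with $p_{j+1}\ge e^{p_j}$ and $\|u\|_{p_j,f}\ge p_j^{2j}$. The function $\kappa$ equal to $j$ on $[p_j,p_{j+1})$, and to $1$ before $p_1$, is an unbounded gauge with $|u|_\kappa=\infty$. □

### 2.2. *A test for smoothness*

A *parameter set* $\Theta$ is a disjoint union of arbitrarily many open subsets of $\mathbb R^d$, where $d\ge0$. Allowing such unions makes our estimates uniform over families of models.

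**DEFINITION 2.2.** A *field* is a family of random variables $(u_\theta)_{\theta\in\Theta}$ having a version that is $C^\infty$ in $\theta$ for every $\omega$. It is *$\kappa$-moderate at $f$* if, for each multi-index $\beta$, including $0$, the set $\{\partial^\beta u_\theta:\theta\in\Theta\}$ is $\kappa$-bounded at $f$.

A model $\theta\mapsto g_\theta\in\mathscr M_\mu$ is *$\kappa$-moderate at $f$* if its range is $\kappa$-close to $f$ and $\ln(g_\theta/f)$ is a $\kappa$-moderate field.

By Proposition 1.4, these notions do not change when $f$ moves within $\mathscr N(f)$. For a $\kappa$-moderate model, $\partial^\beta g_\theta/g_\theta$ is a polynomial in the derivatives of $\ln(g_\theta/f)$. Hence
$$\|\partial^\beta g_\theta/g_\theta\|_{p,g_\theta}\le W(p).\tag{6}$$

In a product of spaces, a field is $\kappa$-moderate if its components are. We regard $\mathbb R$ as the subspace of constants in $\mathscr A_f$.

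**PROPOSITION 2.3.**

(a) *A field whose derivatives of every order are locally bounded in $L^1$, or in $\mathscr A_f$, is a smooth map into that space, with the same derivatives. Conversely, a smooth map $\Theta\to L^1$ is a field, with the same derivatives.*

(b) *Let $\mathscr X,\mathscr Y$ be closed subspaces of finite products of spaces $\mathscr A_f$. Suppose that $F:\mathscr X\to\mathscr Y$ takes $\kappa$-moderate fields to $\kappa$-moderate fields for every $\kappa\in\Gamma$. Then $F$ is smooth. The same holds for $\mathscr Y=L^1(\mu)$ if the images are fields with each derivative bounded in $L^1(\mu)$.*

PROOF. (a) For the first assertion, apply Minkowski's inequality to Taylor's formula with integral remainder.

For the converse, a partition of unity reduces the problem to a map supported inside a cube. Its Fourier coefficients $c_k\in L^1$ satisfy $\sum|k|^r\|c_k\|_1<\infty$ for all $r$. Hence, almost surely, $\sum|k|^r|c_k(\omega)|<\infty$ for all $r$. The Fourier series is the required version.

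(b) For $w,h_1,\dots,h_r\in\mathscr X$, the field $w+\sum\theta_jh_j$ on $(-1,1)^r$ is moderate. By (a) its image is smooth. So the derivatives $d^rF(w)(h_1,\dots,h_r)$ exist and are multilinear.

Given $\kappa'$, choose $\kappa$ as in (2). Form the disjoint union of these fields over all choices with $|w|_\kappa\le R$ and $|h_j|_\kappa\le1$. The union is $\kappa$-moderate, and hence so is its image. By (2) and homogeneity,
$$|d^rF(w)(h_1,\dots,h_r)|_{\kappa'}\le C_{r,R}\prod_j|h_j|_\kappa,\qquad|w|_\kappa\le R.$$
These bounds for $r$ and $r+1$, with the mean value inequality, give joint continuity of $d^rF$. The proof for $L^1(\mu)$ is identical. □

### 2.3. *Stretching the upper tail*

Fix $f$ and a gauge $\kappa$. The exponential of an element of $\mathscr A_f$ need not be integrable. The extra condition that a set $V$ of log-likelihoods must satisfy is
$$E_f[e^v;\,v>W(t)]\le e^{-t},\qquad v\in V,\ t\ge2.\tag{7}$$
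We construct a bijection that absorbs this condition.

Choose a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$, to $e^{-1/x}$ on $(0,1/4]$ and to $1$ on $[1,\infty)$. For $j\ge1$ and $p\ge2$ we have
$$|\chi^{(j)}|\le C_jp^{2j}\chi^{1-1/p},$$
because $x^{-2j}e^{-1/(px)}\le(2jp)^{2j}$. Let $\xi$ range over a $\kappa$-bounded set, and let $z$ be any random variable. For $n\geq2$, Hölder's inequality with $p=3n+1$ gives
$$E_f|\chi^{(j)}(z)\,\xi|\le aW(n)\quad\text{whenever }a=E_f\chi(z)\ge e^{-3n-1}.\tag{8}$$

Put $\rho(s)=2+\ln(1+e^s)$, so that $\max(2,s)<\rho(s)\le3+s_+$. For integers $n\ge2$ and $a>0$ define
$$m_n(a)=\exp\frac{(\ln n)^2}{\ln\rho(-\ln a-2n)},\qquad\lambda_n(a)=\chi(3n+1+\ln a)\,m_n(a).$$
Set $m_n(0)=1$, and $\lambda_n(a)=0$ for $a\le0$.

The function $\lambda_n$ is smooth, nonnegative and nondecreasing. It vanishes for $a\le e^{-3n-1}$ and equals $m_n$ for $a\ge e^{-3n}$. For $a\le e^{-3n}$ we have $m_n(a)\le n$. All derivatives of $1/\ln\rho$ are bounded, so
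$$|a^j\lambda_n^{(j)}(a)|\le C_jn^{2j}m_n(a),\qquad j\ge0.\tag{9}$$

For a random variable $v$, put $a_n(v)=E_f\chi(v-2n)$ and
$$Q(v)=Q_f(v)=v+\sum_{n\ge2}\lambda_n(a_n(v))\,\chi(v-2n+1).\tag{10}$$
The sum is finite at each point, and $Q(v)=v$ on $\{v\le3\}$.

**PROPOSITION 2.4.** *A set $V$ satisfies (7) for some $\kappa$-weight if and only if, for some $\kappa$-weight,*
$$m_n(a_n(v))\le W(n),\qquad v\in V,\ n\ge2.\tag{11}$$

PROOF. Indices with $a_n=0$ may be ignored. Write $\tau_n=-\ln a_n-2n$ and $r_n=\rho(\tau_n)$. We show that both conditions are equivalent to
$$n\le W(r_n),\qquad v\in V,\ n\ge2.\tag{12}$$

Assume (7). If $2n\ge W(r_n)$, then
$$e^{-\tau_n}=e^{2n}a_n\le E_f[e^v;\,v>2n]\le e^{-r_n},$$
which contradicts $r_n>\tau_n$. This proves (12).

Assume (12). By (1), $r_n\ge\exp\sqrt{\ln n}$ for large $n$. So $\tau_n\ge4\ln n+6$ for $n\ge n_0$, where $n_0$ does not depend on $v$. If also $n>W(2t+3)$, then $r_n>2t+3$, and hence $\tau_n>2t$. Let $N$ be the first integer satisfying both conditions. Since $P_f(v>2n+1)\le a_n$,
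$$E_f[e^v;\,v>2N+1]\le\sum_{n\ge N}e^{3-\tau_n}\le e^{-t}\sum_{n\ge N}n^{-2}\le e^{-t}.$$
This is (7).

It remains to compare (11) and (12). They say that $\ln n/\ln r_n$ is at most $c\kappa(n)^c$ and at most $c\kappa(r_n)^c$, respectively. Both bounds hold when $r_n\ge n$. When $r_n<n$, the second implies the first. Conversely, the first gives $\ln r_n\ge\ln\ln n$ for large $n$, and then
$$\kappa(n)\le\kappa(e^{r_n})\le2\kappa(r_n).$$
This gives the second bound with a larger $c$, which can be chosen to cover the finitely many remaining $n$. □

The next proposition is the central step.

**PROPOSITION 2.5.** *The map $Q$ is a bijection of the set of real random variables onto itself. A family $w_\theta=Q(v_\theta)$ is a $\kappa$-moderate field if and only if $v_\theta$ is a $\kappa$-moderate field whose range satisfies (7).*

PROOF. *Step 1: inversion.* For a nonnegative sequence $b=(b_n)_{n\ge2}$, put
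$$F_b(x)=x+\sum_{n\ge2}b_n\chi(x-2n+1),\qquad y_1=0,\quad y_n=b_2+\dots+b_n.$$
Then $F_b$ is a diffeomorphism of $\mathbb R$ with $F_b'\ge1$, and $F_b(x)=x+y_n$ on $[2n,2n+1]$. By monotonicity,
$$\chi(F_b(x)-2n-y_n)=\chi(x-2n)\qquad\text{for every }x.$$
Therefore $Q(v)=w$ if and only if $v=F_b^{-1}(w)$ for a sequence $b$ satisfying
$$y_n-\lambda_n\big(E_f\chi(w-2n-y_n)\big)=y_{n-1},\qquad n\ge2.\tag{13}$$
As a function of $y_n$, the left side is smooth with derivative at least $1$. So (13) determines $y_2,y_3,\dots$ successively and uniquely, and it gives $y_n\ge y_{n-1}$. Hence $Q$ is bijective.

*Step 2: from $v$ to $w$.* Let $v$ be $\kappa$-moderate and satisfy (7). Put $b_n(\theta)=\lambda_n(a_n(v_\theta))$, which is smooth by Proposition 2.3(a).

Near a point where $a_n<e^{-3n-1}$, the function $b_n$ vanishes. At every other point, the chain rule and (8) give $|\partial^\beta a_n|\le a_nW(n)$. Now $\partial^\beta b_n$ is a sum of terms consisting of $\lambda_n^{(j)}(a_n)$ times $j$ derivatives of $a_n$. So (9) and (11) yield $|\partial^\beta b_n|\le W(n)$.

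Only indices $n\le|x|$ contribute to $F_b(x)$. Hence
$$|\partial_\theta^\beta\partial_x^jF_{b(\theta)}(x)|\le W(2+|x|).\tag{14}$$
By the chain rule, $w_\theta=F_{b(\theta)}(v_\theta)$ is $\kappa$-moderate.

*Step 3: from $w$ to (7).* Let $w$ be $\kappa$-moderate. The implicit function theorem, applied to (13), shows that each $y_n(\theta)$ is smooth. So $v_\theta=F_{b(\theta)}^{-1}(w_\theta)$ is a field, and $|v_\theta|\le|w_\theta|$.

The event $\{v>2n\}$ has probability at least $a_n$, and $w\ge b_n$ on it. If $a_n\ge e^{-3n}$, it follows that
$$m_n(a_n)=b_n\le e\|w\|_{3n,f}\le W(n).$$
Otherwise $m_n(a_n)\le n$. Thus (11) holds, and with it (7). Summing the bounds on $b_n$ also gives $y_n\le W(n)$.

*Step 4: derivatives of the inverse.* We prove $|\partial^\beta y_n|\le W(n)$ by induction on $|\beta|$. Step 3 covers $\beta=0$. Let $|\beta|\ge1$, and suppose the bound is known for all lower orders and all $n$.

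Put $z=w-2n-y_n$, so that $a_n=E_f\chi(z)$. Consider a point where $a_n\ge e^{-3n-1}$. By (8) and the induction hypothesis, the derivatives of $a_n$ of order less than $|\beta|$ are bounded by $a_nW(n)$. For the same reasons,
$$\big|\partial^\beta a_n+(\partial^\beta y_n)E_f\chi'(z)\big|\le a_nW(n).$$
Differentiating (13), and using (9) and (11), we obtain
$$\big[1+\lambda_n'(a_n)E_f\chi'(z)\big]\,\partial^\beta y_n=\partial^\beta y_{n-1}+R_n,\qquad|R_n|\le W(n).$$
The bracket is at least $1$. At points where $a_n<e^{-3n-1}$ we simply have $\partial^\beta y_n=\partial^\beta y_{n-1}$. In both cases,
$$|\partial^\beta y_n|\le|\partial^\beta y_{n-1}|+W(n).$$
Summation gives $|\partial^\beta y_n|\le nW(n)$ and completes the induction.

Thus (14) holds again. Differentiating $F_{b(\theta)}(v_\theta)=w_\theta$ expresses $F_b'(v)\partial^\beta v$ as a polynomial in $\partial^\beta w$, the functions (14) evaluated at $v$, and derivatives of $v$ of lower order. Since $F_b'\ge1$, induction shows that $v$ is $\kappa$-moderate. □

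## 3. The manifold of positive densities

### 3.1. *The charts*

For $g\in\mathscr N(f)$, define
$$\sigma_f(g)=Q_f\Big(\ln\frac gf+\gamma\Big),$$
where the constant $\gamma$ is chosen so that $E_f\sigma_f(g)=0$.

**PROPOSITION 3.1.**

(a) *The constant $\gamma$ exists and is unique, and $\sigma_f$ is a bijection of $\mathscr N(f)$ onto $\mathscr A_f^0$.*

(b) *For $\kappa\in\Gamma$, a model $g_\theta$ in $\mathscr N(f)$ is $\kappa$-moderate if and only if $\sigma_f(g_\theta)$ is a $\kappa$-moderate field.*

(c) *If $u\in L_f$ and $\|u\|_f<1/3$, then $\sigma_f^{-1}(u)=s_f^{-1}(u)$.*

PROOF. Let $g_\theta$ be $\kappa$-moderate and put $v_\theta=\ln(g_\theta/f)$. Since $E_f[e^v;v>s]=P_g(v>s)$, condition (7) holds. For each $R$ it also holds, with a larger weight, for the field $v_\theta+\gamma$ on $\Theta\times(-R,R)$. By Propositions 2.5 and 2.3(a),
$$H(\theta,\gamma)=E_fQ(v_\theta+\gamma)$$
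is smooth, and it and each of its derivatives are bounded on $\Theta\times(-R,R)$.

Each term of the sum in (10) is nondecreasing in $\gamma$, so $\partial_\gamma H\ge1$. Hence $H(\theta,\cdot)$ has a unique zero $\gamma(\theta)$, and
$$|\gamma(\theta)|\le|E_fQ(v_\theta)|.\tag{15}$$
Implicit differentiation bounds each derivative of $\gamma(\theta)$. Proposition 2.5 now shows that $\sigma_f(g_\theta)$ is $\kappa$-moderate.

Conversely, let $w_\theta$ be $\kappa$-moderate, and put
$$v_\theta=Q^{-1}(w_\theta),\qquad Z(\theta)=E_fe^{v_\theta},\qquad g_\theta=e^{v_\theta}f/Z(\theta).$$
By Jensen's inequality and (7), $\exp(E_fv_\theta)\le Z(\theta)\le e^{W(2)}+1$. So $\ln Z$ is bounded. Condition (7) then gives the first inequality in (5), and the $\kappa$-boundedness of $v$ gives the second. Thus the range of $g$ is $\kappa$-close to $f$.

Moreover $\partial^\beta e^v=e^v\xi$, where $\xi$ ranges over a $\kappa$-bounded set. By Proposition 1.4, $E_f|e^v\xi|=ZE_g|\xi|$ is bounded. So $\ln Z$ is smooth with bounded derivatives, and $g_\theta$ is $\kappa$-moderate.

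Take $\Theta$ to be a point and let $\kappa$ run through $\Gamma$. The two constructions then map $\mathscr N(f)$ and $\mathscr A_f^0$ into each other, and they are mutually inverse by the uniqueness of $\gamma$. This proves (a) and (b).

For (c), $E_fe^{3|u|}\le4$ gives $a_n(u)\le4e^{-6n}\le e^{-3n-1}$. Hence $Q(u)=u$. □

### 3.2. *Markov morphisms and the main theorem*

Let $\nu$ be a probability measure on a second space. A *Markov morphism* is a positive linear map $K:L^1(\mu)\to L^1(\nu)$ that preserves integrals and satisfies $K1>0$ almost surely. Every statistic and every Markov kernel induces one, with $\nu$ the image of $\mu$. Such a map sends $\mathscr M_\mu$ into $\mathscr M_\nu$, because $nKg\ge K(1\wedge ng)\to K1$.

**PROPOSITION 3.2.** *If $g_\theta$ is $\kappa$-moderate at $f$, then $h_\theta=Kg_\theta$ is $\kappa$-moderate at $Kf$.*

PROOF. The inequality $(K\xi)_+\le K(\xi_+)$ shows that (5) is preserved. So the range of $h$ is $\kappa$-close to $Kf$.

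By (6) and Proposition 2.3(a), $g$ is smooth into $L^1(\mu)$. Hence $h$ is smooth into $L^1(\nu)$, and it is a field with $\partial^\beta h=K\partial^\beta g$.

The map $\xi\mapsto K(g\xi)/Kg$ is positive, fixes constants and carries $E_g$ to $E_{Kg}$. By Jensen's inequality it is a contraction from $L^p(P_g)$ to $L^p(P_{Kg})$ [compare Ay, Jost, Lê and Schwachhöfer (2018), Section 5]. Therefore
$$\|\partial^\beta h/h\|_{p,h}\le\|\partial^\beta g/g\|_{p,g}\le W(p).$$
By Proposition 1.4, for each $\beta$ the variables $\partial^\beta h_\theta/h_\theta$ form a $\kappa$-bounded set at $Kf$.

We next check that $h$ has a version positive for all $\theta$ simultaneously. Work on one piece of $\Theta$, with $d\ge1$. For almost every $\omega$, the function $h_\theta(\omega)$ is positive at all rational $\theta$, hence nonnegative everywhere. By Fubini's theorem it is also positive for almost every $\theta$, and $|\nabla h|/h$ is locally in $L^{d+1}(d\theta)$.

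Since $|\nabla\ln(h+\varepsilon)|\le|\nabla h|/h$, Morrey's inequality bounds the oscillation of $\ln(h+\varepsilon)$ on each closed ball, uniformly in $\varepsilon>0$. Letting $\varepsilon\to0$ shows that $h$ has no zero.

Thus $\ln(h/Kf)$ is a field. Its derivatives of positive order are polynomials in the variables $\partial^\beta h/h$, so it is $\kappa$-moderate. □

**THEOREM 3.3.** *For every scale $\Gamma$ and every probability space, the pairs $(\mathscr N(f),\sigma_f)$, $f\in\mathscr M_\mu$, form a $C^\infty$-atlas on $\mathscr M_\mu$. It is modeled on the complete locally convex spaces $\mathscr A_f^0$, which are Fréchet spaces if $\Gamma$ is countable. It has the following properties.*

(a) *The identity map from the Pistone–Sempi manifold to this manifold is smooth.*

(b) *Every Markov morphism is smooth. So are the inclusion $\mathscr M_\mu\to L^1(\mu)$, the product map $\mathscr M_\mu\times\mathscr M_\nu\to\mathscr M_{\mu\otimes\nu}$, and the mixture map*
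$$(0,1)\times\mathscr M_\mu\times\mathscr M_\mu\ni(t,g,h)\mapsto tg+(1-t)h.$$

(c) *The component of $f$ is $\mathscr N(f)=\{g:\mathscr A_g=\mathscr A_f\}$. A sequence converges if and only if it converges moderately.*

(d) *A model defined on an open subset of $\mathbb R^d$ is smooth if and only if every $\theta_0$ has a neighborhood on which the model is moderate at $g_{\theta_0}$.*

PROOF. Two chart domains are equal or disjoint, and each chart is onto its model space. If $g\in\mathscr N(f)$, the same models are $\kappa$-moderate at $f$ and at $g$. By Proposition 3.1(b), $\sigma_g\circ\sigma_f^{-1}$ therefore preserves $\kappa$-moderate fields. It is smooth by Proposition 2.3(b).

(a) By Proposition 3.1(c), the identity is represented near $f$ by the continuous linear inclusion $L_f\to\mathscr A_f^0$.

(b) We apply Propositions 3.1(b) and 2.3(b). The hypothesis of the latter follows from Proposition 3.2 for Markov morphisms and from (6) for the inclusion. For products it holds because log-likelihoods add.

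The family $(t,1-t)$ on two points is locally moderate, hence smooth. The mixture is the image of $(t,1-t)\otimes g\otimes h$ under the statistic $(i,\omega_1,\omega_2)\mapsto\omega_i$.

(c) The sets $\mathscr N(f)$ are open and connected, and Proposition 2.1(b) describes them.

If $g_n\to g$, then a tail of the sequence has bounded image under $\sigma_g$. By Proposition 3.1(b) with $d=0$, that tail is close to $g$. Convergence in probability follows from (b).

Conversely, let $g_n$ converge moderately to $g$. Discard finitely many terms and put $v_n=\ln(g_n/g)$. The sequence $Q_g(v_n)$ is bounded by Proposition 2.5, and $Q_g(v_n)=v_n$ on $\{v_n\le3\}$. So it tends to $0$ in probability and in $L^1(P_g)$. By (15), the centering constants $\gamma_n$ tend to $0$. It follows that $\sigma_g(g_n)=Q_g(v_n+\gamma_n)$ is bounded and tends to $0$ in probability. Proposition 2.1(c) gives convergence.

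(d) Let $f=g_{\theta_0}$. A smooth map into $\mathscr A_f^0$ has bounded derivatives on each compact ball. By Proposition 2.3(a), such maps are therefore exactly the locally moderate fields with values in $\mathscr A_f^0$. Apply Proposition 3.1(b). □

The construction uses only the measures $P_f$ and the ratios $g/f$. It is unchanged when $\mu$ is replaced by an equivalent probability measure.

### 3.3. *Scores and the tangent bundle*

Fix a component $\mathscr N=\mathscr N(f)$ and write $\mathscr A=\mathscr A_f$. The map $\ell(g)=\ln(g/f)$ is smooth from $\mathscr N$ to $\mathscr A$, by Propositions 3.1(b) and 2.3(b).

The map $(g,u)\mapsto E_gu$ on $\mathscr N\times\mathscr A$ is also smooth. Indeed, along $\kappa$-moderate fields each derivative of $g_\theta u_\theta$ is bounded in $L^1(\mu)$, by (6) and Proposition 1.4. Put $\Pi_gu=u-E_gu$.

The *score* of a tangent vector $X$ at $g$ is $d\ell(X)$. For the velocity of a curve $g_t$ it equals $\dot g_t/g_t$. So it is centered at $g$ and does not depend on $f$.

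**PROPOSITION 3.4.** *The score is an isomorphism of the tangent space at $g$ onto $\mathscr A_g^0$. The map $X\mapsto(g,\Pi_f\,d\ell(X))$ is a diffeomorphism of the tangent bundle of $\mathscr N$ onto $\mathscr N\times\mathscr A_f^0$.*

PROOF. For $u\in\mathscr A_g^0$ we have $Q_g^{-1}(tu)=tu$ on $\{tu\le3\}$. So the score of the curve $\sigma_g^{-1}(tu)$ at $t=0$ is $u$ plus a constant. The constant vanishes because both variables are centered. This proves the first assertion, and shows that the stated map is a smooth bijection.

To compute its inverse, put $v=Q_f^{-1}(\sigma_f(g))$. With the notation of Proposition 2.5, define
$$D\xi=F_b'(v)\,\xi+\sum_{n\ge2}\lambda_n'(a_n)\,E_f[\chi'(v-2n)\xi]\,\chi(v-2n+1).$$
Let $X$ correspond to $(g,u)$. Differentiating (10) pointwise along a curve with velocity $X$ gives $d\sigma_f(X)=D(u+c)$ for some constant $c$. This vector is centered at $f$, so
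$$d\sigma_f(X)=Du-\frac{E_fDu}{E_fD1}\,D1,\qquad\text{where }D1\ge1.$$

Let $g_\theta$ and $u_\theta$ be $\kappa$-moderate. By (8), (9) and (11), each derivative of $\lambda_n'(a_n)E_f[\chi'(v-2n)u]$ is bounded by $W(n)$. As in Step 2 of Proposition 2.5, $Du$ and $D1$ are then $\kappa$-moderate. So is $d\sigma_f(X)$, and Proposition 2.3(b) applies. □

### 3.4. *The Fisher metric and the $\alpha$-connections*

We identify vector fields with their scores. Thus $XY$ denotes a pointwise product of random variables, and $dY(X)$ is the derivative of the $\mathscr A$-valued function $Y$ in the direction $X$.

**THEOREM 3.5.** *On the manifold of Theorem 3.3, the Fisher metric $\langle X,Y\rangle=E_g(XY)$ is a smooth weak Riemannian metric, and the tensor $E_g(XYZ)$ is smooth. The Kullback–Leibler divergence is finite and smooth on $\mathscr N\times\mathscr N$ for each component $\mathscr N$. For every $\alpha\in\mathbb R$,*
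$$\nabla^\alpha_XY=\Pi_g\Big(dY(X)+\frac{1-\alpha}2XY\Big)$$
*is a smooth torsion-free connection on the tangent bundle. The connections $\nabla^\alpha$ and $\nabla^{-\alpha}$ are dual, $\nabla^0$ is the Levi-Civita connection, and $\nabla^{1}$ and $\nabla^{-1}$ have zero curvature.*

PROOF. Multiplication, $\ell$ and $(g,u)\mapsto E_gu$ are smooth, and the divergence is $E_g[\ell(g)-\ell(h)]$. This proves the first assertions.

In the trivialization of Proposition 3.4, $\nabla^\alpha$ is the ordinary derivative plus the term
$$(g,u,u')\mapsto\frac{1-\alpha}2\,\Pi_f(\Pi_gu\cdot\Pi_gu'),$$
which is smooth and is bilinear in $(u,u')$. So $\nabla^\alpha$ is a smooth connection. The score of $[X,Y]$ is $dY(X)-dX(Y)$, so the torsion vanishes.

The derivative of $E_g(YZ)$ along $X$ is
$$E_g\big(XYZ+dY(X)Z+Y\,dZ(X)\big)=\langle\nabla_X^\alpha Y,Z\rangle+\langle Y,\nabla_X^{-\alpha}Z\rangle.$$
This is duality, and for $\alpha=0$ it is compatibility with the metric.

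Finally, $\nabla^1$ is the ordinary derivative in the trivialization, so its curvature $R^1$ vanishes. Duality gives
$$\langle R^{-1}(X,Y)Z,Z'\rangle=-\langle Z,R^1(X,Y)Z'\rangle=0$$
for every $Z'$. Hence the curvature $R^{-1}$ of $\nabla^{-1}$ vanishes too. □

**REMARK 3.6.** A smooth curve is a $\nabla^1$-geodesic exactly when the second derivative of $\ell(g_t)$ is nonrandom. So the geodesics through $f$, on open intervals, are the exponential families $e^{tu}f/E_f(e^{tu})$, which are smooth by Theorem 3.3(a). Their initial velocities form the space $L_f$, and $s_f^{-1}$ is the exponential map of $\nabla^1$ on its unit ball. The Pistone–Sempi atlas is thus recovered from the present geometry.

## 4. Parametric models and optimality

By Theorem 3.3, any model obtained from exponential families with open parameter sets by finitely many products, mixtures and Markov morphisms is smooth. This covers finite mixtures with positive weights, convolutions, and censored or partially observed exponential families. Smoothness can also be checked directly.

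**COROLLARY 4.1.** *Let $g_\theta$ be a family of positive densities, $C^\infty$ in $\theta$ on an open subset of $\mathbb R^d$. Suppose that each $\theta_0$ has a neighborhood $U$ such that, for every $\beta$ and some $c=c(\beta)$,*
$$\|\partial_\theta^\beta\ln(g_\theta/g_{\theta_0})\|_{p,g_\eta}\le p^c,\qquad\theta,\eta\in U,\ p\ge2.$$
*Then the model is smooth for every scale. If its Fisher information at $\theta_0$ is nonsingular, a neighborhood of $\theta_0$ parametrizes a submanifold.*

PROOF. Smoothness follows from Theorem 3.3(d). Let $f=g_{\theta_0}$, and let $\pi:\mathscr A_f^0\to\mathbb R^d$ be the pairing with the $d$ scores at $\theta_0$. The Jacobian of $\pi\sigma_f(g_\theta)$ at $\theta_0$ is the Fisher matrix. By the inverse function theorem in $\mathbb R^d$, the model is locally a smooth graph over the span of its scores. □

**EXAMPLE 4.2.** Consider the Weibull laws, with Lebesgue densities $g_\theta(x)=\theta x^{\theta-1}\exp(-x^\theta)$ for $x,\theta>0$, and let $\mu$ be one of them. Locally in $\theta$, each derivative of the log-likelihood is bounded by $C(1+x+|\ln x|)^C$. Under $g_\eta$ the variable $x^\eta$ is standard exponential. So Corollary 4.1 applies, and the family is a smooth curve.

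On the other hand, for $\theta\ne\eta$ one of $E_{g_\eta}(g_\theta/g_\eta)^2$ and $E_{g_\eta}(g_\eta/g_\theta)^2$ is infinite. The same curve is therefore nowhere continuous in the Pistone–Sempi manifold.

We finish by showing what any structure with these properties must look like. The proof of part (b) adapts the linearization argument of Koenigs (1884).

**THEOREM 4.3.** *Let $\mathscr M_\mu$ carry any $C^\infty$-atlas modeled on locally convex spaces, and let $f\in\mathscr M_\mu$. Assume that:*

(i) *the inclusion $\iota$ into $L^1(\mu)$ is smooth, with injective differential at $f$;*

(ii) *the Markov morphism $M(g)=(f+g)/2$ is smooth near $f$;*

(iii) *for each $u\in L_f$, the curve $e^{tu}f/E_f(e^{tu})$ is smooth near $t=0$.*

*Then the following hold.*

(a) *Every centered element of $\mathscr S_f$ is the score $d\iota(X)/f$ of a tangent vector $X$ at $f$.*

(b) *If $L^1(\mu)$ is infinite-dimensional, the model space at $f$ is not a Banach space.*

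PROOF. Work in a chart that sends $f$ to $0$. Put $J=d\iota(0)$ and let $V$ be its range. We have
$$\iota(M(x))-f=\tfrac12(\iota(x)-f).\tag{16}$$
Since $J$ is injective, $dM(0)$ is half the identity.

(a) Replace $x$ by $tx$ in (16) and differentiate $k\ge2$ times at $t=0$. The result expresses $(2^{-1}-2^{-k})\,d^k\iota(0)(x,\dots,x)$ as a sum of values of $d^j\iota(0)$ with $1\le j<k$. By induction and polarization, every $d^k\iota(0)$ with $k\geq1$ takes values in $V$. Hence, for any smooth curve through $f$, all its $L^1$-derivatives of positive order at $f$ lie in $V$.

Let $u\in\mathscr S_f$ be centered. Choose an odd $k$ with $\|u\|_{p,f}\le p^k$, and put $z=u^{1/k}$. Then $\|z\|_{p,f}\le p$, so $z-E_fz\in L_f$, and $e^{tz}f$ is a convergent power series in $L^1(\mu)$ for small $t$. Its $k$th derivative at $0$ is $uf$. By (iii) and Leibniz's rule, $uf\in V+\mathbb Rf$. Both $uf$ and the elements of $V$ have integral $0$, so $uf\in V$.

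(b) Suppose the model space is a Banach space, and put $R(x)=M(x)-x/2$. Choose $r>0$ and $C$ such that $\|dR(x)\|\le C\|x\|\le1/10$ for $\|x\|\le r$. On this ball $M$ is $3/5$-Lipschitz and fixes $0$. Define
$$\Lambda(x)=\lim_{n\to\infty}2^nM^n(x)=x+\sum_{n\ge0}2^{n+1}R(M^n(x)).$$
The $n$th term of the series vanishes at $0$ and has Lipschitz constant at most $\frac15(18/25)^n$. These constants add up to $5/7$. So the limit exists and, by the contraction principle, the range of $\Lambda$ contains the ball of radius $2r/7$.

By (16) and Taylor's formula,
$$\iota(x)-f=2^n\big[\iota(M^n(x))-f\big]=J\big(2^nM^n(x)\big)+O\big((18/25)^n\big).$$
Thus $\iota(x)=f+J\Lambda(x)$. It follows that $f\pm Jy\ge0$ whenever $\|y\|\le2r/7$, so every score at $f$ is essentially bounded.

Since $L^1(\mu)$ is infinite-dimensional, there are disjoint events $A_n$ with $P_f(A_n)=e^{-t_n}$ and $t_n\ge n$. The variable $z=\sum t_n1_{A_n}$ is unbounded, and $E_fe^{z/2}<\infty$. By (iii), $z-E_fz$ is a score, which is a contradiction. □

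**REMARK 4.4.** Under the assumptions of part (b), the centered log-likelihood cannot be a chart onto an open set of any locally convex space of random variables. If it were, every score $u$ would have $E_fe^{tu}<\infty$ for small $|t|$. But for the last variable $z$ in the proof, $z^2-E_fz^2$ is a score by part (a), while $E_fe^{tz^2}=\infty$ for all $t>0$.

The manifolds of Theorem 3.3 satisfy (i)–(iii). A countable scale gives Fréchet model spaces, which by Theorem 4.3(b) cannot be replaced by Banach spaces in infinite dimension. The scale $\Gamma_{\max}$ gives as tangent spaces exactly the centered sub-Weibull variables, and so attains the lower bound of Theorem 4.3(a).
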